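# SHARP RUN SIZES FOR SEPARATING ZERO, LINEAR AND NONLINEAR COMPONENTS OF HIGH-DIMENSIONAL ADDITIVE MODELS IN DESIGNED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to classify every component of a sparse additive model as zero, linear or nonlinear when the covariates can be chosen. The errors are standard normal, the components are bounded, and the three types are separated by $\rho$ in $L_2$. There are $p$ components, of which at most $s$ are nonzero. We let $\rho\to0$ with $\log p=\rho^{-\gamma+o(1)}$ and $s=\rho^{-\alpha+o(1)}$, where $\gamma>0$ and $0\le\alpha<2$. For sequential designs the sharp threshold is $n_*=2\rho^{-2}\log p$, and no smoothness is needed. For components of Hölder smoothness $d>0$, put $\kappa=2/(2d+1)$. If $\alpha<2+\gamma-\kappa$ and $\kappa/\gamma$ is not an integer, the sharp threshold for randomized one-stage designs is $\lceil\kappa/\gamma\rceil n_*$, while two stages attain $n_*$. The price of fixing the design in advance is then an integer factor. If $\alpha>2+\gamma-\kappa$, rough components can mask weak ones, and the price is a power of $1/\rho$. The sharp thresholds are attained in polynomial time.

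*Key words and phrases:* Adaptivity gap, minimax threshold, partially linear additive model, screening experiment, sequential design, structure identification.

## 1. Introduction

Suppose that the responses follow the additive model

$$Y_i=\mu+\sum_{j=1}^p f_j(x_{ij})+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $x_i\in[0,1]^p$, each $f_j$ integrates to zero, and the errors are independent $N(0,1)$. Most components vanish, some are linear, and the others are nonlinear. Lian, Liang and Ruppert (2015) showed that two adaptive penalties recover this classification when $p$ is exponentially large in a power of $n$. They took the number of nonzero components to be bounded and the observations to be i.i.d.

Consistency leaves open how much data the classification requires. With independent observations, a component at distance $\rho$ from the linear functions can be much harder to find than a slope of size $\rho$. We study how much of this difficulty belongs to the model and how much to the sampling, by optimizing over the design as well as the decision rule. The same three-way classification is a standard aim of screening experiments (Morris (1991)). We call a covariate a *factor* and an observation a *run*.

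We assume bounded components and let $\log p$ and the sparsity $s$ grow like $\rho^{-\gamma}$ and $\rho^{-\alpha}$, with $\gamma>0$ and $0\le\alpha<2$. There are three conclusions.

First, a sequential design needs $(2+o(1))\rho^{-2}\log p$ runs, whatever the smoothness. This is the familiar cost of locating one coefficient of size $\rho$ in a linear model with independent standardized covariates (Fletcher, Rangan and Goyal (2009)). The unknown shapes, the other components and the test of linearity add nothing to first order.

Second, take Hölder smoothness $d>0$ and $\kappa=2/(2d+1)$. If $\alpha<2+\gamma-\kappa$ and $\kappa/\gamma$ is not an integer, the best one-stage design needs exactly $\lceil\kappa/\gamma\rceil$ times as many runs, to first order. A component may be low and wide or tall and narrow. One pattern of replication sees only a limited range of heights, and the integer counts the ranges that have to be covered.

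Third, if $\alpha>2+\gamma-\kappa$, every one-stage design loses a power of $1/\rho$. It has to keep varying the strong rough components, whereas a sequential design can find them and hold them fixed.

Section 2.1 reviews earlier work, and Section 2.2 states the theorems. Sections 2.3 to 2.5 describe the designs. Section 3 works out two examples, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Structure Identification with Chosen Covariates

### 2.1. Related proposals

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) identify linear components in fixed dimension. Lian et al. (2014) and Li, Wang and Nettleton (2019), like Lian, Liang and Ruppert (2015), give sufficient conditions in high dimension. In the white noise model, Ingster and Stepanova (2014) and Butucea and Stepanova (2017) obtain sharp selection boundaries, and Kotekal and Gao (2024) obtain minimax detection rates. The design is not a choice in these papers.

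The closest work with chosen covariates is that of Tyagi, Gärtner and Krause (2014) and Tyagi and Vybiral (2019), who recover the nonzero components from point queries. The latter assume separation in the supremum norm and solve a compressed sensing problem at each point of a grid. Under our $L_2$ separation, their grid has of order $\rho^{-1/d}$ points, each to be resolved to accuracy $\rho$. We borrow their use of random signs to measure all factors at once. Han et al. (2026) give a recent practical method for sequential screening.

Two other ingredients are also borrowed. The first is to examine many random points coarsely and a few precisely. This is Levin's work investment strategy (Levin (1987); Berman, Raskhodnikova and Yaroslavtsev (2014)), and Lemma 2 below is a version of it. Jamieson, Haas and Recht (2016) study this trade-off for a single population of noisy coins, and compare sequential with fixed sample sizes. The second is to subtract a pilot fit and then test each factor on fresh data, as Ndaoud and Tsybakov (2020) do for linear regression. Our pilot uses iterative hard thresholding (Blumensath and Davies (2009)).

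To our knowledge, the sharp thresholds, the integer gap between them and the masking transition are new.

### 2.2. Thresholds

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. Let $\mathcal H_0$ consist of the Borel functions with $\int f=0$ and $\sup|f|\le1$. For $d>0$, let $\mathcal H_d$ consist of those $f\in\mathcal H_0$ with

$$|f^{(r)}(x)-f^{(r)}(y)|\le|x-y|^{d-r},$$

where $r$ is the largest integer below $d$. For all $d\ge0$ put $\kappa=2/(2d+1)$.

The class $\mathcal F_d$ contains the models (1.1) in which $\mu\in\mathbb R$, every $f_j$ belongs to $\mathcal H_d$, at most $s$ components are not identically zero, and each component has one of three types:

- *zero:* $f_j\equiv0$;
- *linear:* $f_j(x)=\beta_j(x-1/2)$ and $\|f_j\|\ge\rho$;
- *nonlinear:* $\|f_j-\ell\|\ge\rho$ for every affine function $\ell$.

Throughout, $\rho\to0$ and

$$\log p=\rho^{-\gamma+o(1)},\qquad s=\rho^{-\alpha+o(1)},\qquad\gamma>0,\quad0\le\alpha<2,\tag{2.1}$$

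with $d,\gamma,\alpha$ fixed. We write

$$n_*=2\rho^{-2}\log p,\qquad L=\log(1/\rho).$$

Procedures may depend on $\rho,p,s,d$ and may use external randomization.

In a *sequential* design, $x_i$ may depend on all earlier responses. In a *$k$-stage* design the runs form $k$ batches, each chosen using only the responses from earlier batches. Thus a one-stage design is a random matrix independent of the errors, and its rows may be dependent.

A procedure *succeeds* if the infimum over $\mathcal F_d$ of the probability that all $p$ types are correct tends to one. It *fails* if this infimum tends to zero.

We begin with a benchmark, proved by the method of Ingster (1993). It covers every deterministic design and every i.i.d. design.

**Proposition 1.** *Assume* (2.1) *and $d>0$. Every procedure based on a one-stage design with independent rows fails if*

$$n=o\big(\min\{\rho^{-4}\log p,\ \rho^{-2-1/(2d)}\sqrt{\log p}\}\big).$$

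The minimum exceeds $n_*$ by a power of $1/\rho$ whenever $\gamma<1/d$.

**Theorem 1** (Sequential designs)**.** *Assume* (2.1)*, and fix $d\ge0$ and $\delta\in(0,1)$.*

(a) *Every sequential procedure with $n\le(1-\delta)n_*$ fails.*

(b) *Some procedure with $n\le(1+\delta)n_*$ succeeds. Its number of stages is bounded by a constant depending only on $\alpha$ and $\gamma$.*

**Theorem 2** (One and two stages)**.** *Assume* (2.1)*, and fix $d>0$ and $\delta\in(0,1)$.*

(a) *Every one-stage procedure with $n\le(1-\delta)\lceil\kappa/\gamma\rceil n_*$ fails.*

(b) *If $\alpha<2+\gamma-\kappa$, some one-stage procedure with $n\le(1+\delta)(\lfloor\kappa/\gamma\rfloor+1)n_*$ succeeds.*

(c) *If $\alpha<2+\gamma-\kappa$, some two-stage procedure with $n\le(1+\delta)n_*$ succeeds.*

The constants in (a) and (b) agree unless $\kappa/\gamma$ is an integer. The procedures in Theorems 1 and 2 use a number of arithmetic operations polynomial in $n$ and $p$.

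The next result shows that the bound on $\alpha$ in Theorem 2(b) cannot be raised.

**Theorem 3** (Masking)**.** *Assume* (2.1)*, $d>0$ and $\alpha>2+\gamma-\kappa$. For each fixed $\eta>0$, every one-stage procedure with*

$$n\le\rho^{-(2+\gamma+\alpha+\kappa)/2+\eta}$$

*fails, and some one-stage procedure with $n\le\rho^{-\alpha-\kappa-\eta}$ succeeds.*

Here $(2+\gamma+\alpha+\kappa)/2$ is strictly larger than $2+\gamma$, the exponent of $n_*$.

### 2.3. Contrast experiments

These auxiliary experiments will use only $o(n_*)$ runs. For independent uniform variables $U,U'$, define contrasts of the *first* and *second kind* by

$$\Delta_j=f_j(U)-f_j(0),\qquad \Delta_j=f_j(U)+f_j(U')-2f_j\Big(\frac{U+U'}2\Big),$$

respectively. Choose a kind and an accuracy $\tau\in[\rho,1]$, and set

$$N=\lceil\tau^{-\kappa}L^3\rceil,\qquad e_k^2=\frac{\tau^2k}{L^3},\quad k=1,\ldots,N.\tag{2.2}$$

Draw $U_{jk},U'_{jk}$ independently for all $j,k$, and let $\Delta_{jk}$ be the resulting contrasts. Attach to $(j,k)$ the quadruple $(U_{jk},0,0,0)$ for the first kind. For the second kind, attach $(U_{jk},U'_{jk},\bar U_{jk},\bar U_{jk})$, where $\bar U_{jk}$ is the midpoint.

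A *query* at $k$ consists of four runs. Draw independent fair signs $\xi_1,\ldots,\xi_p$. Factor $j$ takes the values in its quadruple, with the two halves exchanged if $\xi_j=-1$. Then

$$Z=Y_1+Y_2-Y_3-Y_4=\sum_j\xi_j\Delta_{jk}+N(0,4).\tag{2.3}$$

A factor may instead be *frozen* at the value 0, which makes its contrast zero.

Given numbers $t\ge0$ and $q,V\ge1$, make

$$r_k=\big\lceil L^3\{t+(L+\log q)(1+V/e_k^2)\}\big\rceil$$

queries at $k$. For a set $J$ of factors, let $\hat\Delta_{jk}$ be the coefficient of $\xi_j$ in the least squares regression of $Z$ on $\{\xi_l:l\in J\cup\{j\}\}$. We *flag* $j$ if $|\hat\Delta_{jk}|>e_k$ for some $k$.

From now on, "with high probability" means with probability tending to one, uniformly over the models under consideration.

**Proposition 2.** *The experiment uses at most*

$$\rho^{-o(1)}\{t\tau^{-\kappa}+V\tau^{-2}\log(2q)\}\tag{2.4}$$

*runs. Suppose all $f_j\in\mathcal H_0$. Let $J,Q$ be sets, independent of the experiment, with $|J|\le t$, $|Q|\le q$ and $\sum_{j\notin J}E\Delta_j^2\le V$. With high probability, $|\hat\Delta_{jk}-\Delta_{jk}|\le e_k$ for all $j\in Q$ and $k\le N$.*

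The design does not depend on $J$ or $Q$, and the estimates do not depend on $Q$. In particular, $J$ may be computed from other runs in the same stage.

### 2.4. Screening procedure

Fix an integer $B$ and $\delta\in(0,1/10)$. For $b=1,\ldots,B$, give each factor a list of *levels* $u_{jb1},\ldots,u_{jbN_b}\in[0,1]$. In a run $i$ of *block $b$*, the factors independently draw uniform indices $k_{ij}\in\{1,\ldots,N_b\}$ and take the corresponding levels. Put

$$a_{jb}(k)=f_j(u_{jbk})-\frac1{N_b}\sum_lf_j(u_{jbl}),$$

$$\mathcal E_j^2=\sum_{b=1}^B\frac1{N_b}\sum_k\Big(|a_{jb}(k)|-L\sqrt{N_b/n_*}\Big)_+^2.\tag{2.5}$$

Thus $\mathcal E_j$ measures the part of $f_j$ that stands above the noise at the chosen levels.

*Step 1 (pilot).* Treat each block separately, starting from $\hat a_{jb}=0$. One pass is as follows.

1. Take $n_1=\lceil n_*/L\rceil$ fresh runs and form $R_i=Y_i-\sum_j\hat a_{jb}(k_{ij})$.
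2. Add to $\hat a_{jb}(k)$ the mean of the $R_i$ with $k_{ij}=k$.
3. Project each resulting vector onto $\{a\in[-2,2]^{N_b}:\sum_ka(k)=0\}$.
4. Keep the $s$ vectors of largest norm and set the others to zero.

Make a constant number of passes, specified in the proof. Let $J_b$ be the set kept in the last pass.

*Step 2 (test).* Take $n_0=\lceil(1+4\delta)n_*\rceil$ fresh runs in each block and form the residuals $R_i$. Let $\bar R_b$ be their mean in block $b$, and let $n_{jbk}$ count the runs in that block with $k_{ij}=k$. Define

$$T_{jbk}=n_{jbk}^{-1/2}\sum_{i\text{ in block }b:\ k_{ij}=k}(R_i-\bar R_b),\qquad S_j^2=\sum_{b,k}(|T_{jbk}|-L/2)_+^2,$$

and return

$$\hat J=\bigcup_bJ_b\ \cup\ \{j:S_j^2>2(1+\delta)\log p\}.$$

All these runs can be drawn in advance.

**Proposition 3.** *Assume* (2.1)*. Suppose all $f_j\in\mathcal H_0$, at most $s$ are nonzero, and for some fixed $\eta>0$,*

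$$\max_bN_b\le\rho^\eta\min(\rho^{-2},\,n_*/s).\tag{2.6}$$

*For small $\rho$ the procedure uses at most $(1+5\delta)Bn_*$ runs. With high probability, uniformly in the levels, $|\hat J|\le(B+1)s$ and $\hat J$ contains every $j$ with $\mathcal E_j\ge(1-\delta)\rho$.*

### 2.5. Selection of the levels

Without earlier data, we use random levels at several resolutions. Suppose $d>0$ and $\alpha<2+\gamma-\kappa$. Take $B=\lfloor\kappa/\gamma\rfloor+1$ and choose $\gamma'<\gamma$ with

$$\kappa<B\gamma'<\min(2,\,2+\gamma-\alpha).$$

Let $N_b=\lceil\rho^{-b\gamma'}\rceil$, so that (2.6) holds. Draw all levels independently and uniformly from $[0,1]$.

**Proposition 4.** *Suppose all $f_j\in\mathcal H_d$ and at most $s$ are nonzero. For these levels, with high probability, $\mathcal E_j\ge(1-\delta)\rho$ for every $j$ with $\|f_j\|\ge\rho$.*

With earlier data, one block with two levels per factor is enough. Run a contrast experiment of the first kind with $\tau=\rho$. Give factor $j$ the levels $U_{jk^+}$ and $U_{jk^-}$, where

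$$k^+=\arg\max_k(\hat\Delta_{jk}-e_k),\qquad k^-=\arg\min_k(\hat\Delta_{jk}+e_k).\tag{2.7}$$

**Proposition 5.** *Consider a model in $\mathcal F_d$, $d\ge0$. Suppose the conditions of Proposition* 2 *hold with $Q$ the set of nonzero unfrozen factors. For the levels* (2.7)*, with high probability, $\mathcal E_j\ge(1-\delta)\rho$ for every $j\in Q$.*

## 3. Examples

### 3.1. Bounded sparsity

Let $s$ be bounded, let $d>0$, and let $\log p=n^{\omega+o(1)}$ with $0<\omega<1$. At the threshold, $\gamma=2\omega/(1-\omega)$. By Theorems 1 and 2, the critical separation for two or more stages is $\rho^2\sim2\log p/n$. For one stage it is

$$\rho^2\sim\Big\lceil\frac{1-\omega}{(2d+1)\omega}\Big\rceil\frac{2\log p}n,$$

except possibly at the jump points $\omega=1/\{1+k(2d+1)\}$, $k=1,2,\ldots$. Table 1 shows the first steps for $d=2$.

Table 1. Critical value of $\rho^2$ in units of $2\log p/n$, for $d=2$ and bounded $s$.

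| Range of $\omega$ | Independent rows | One stage | Two or more stages |
|---|---|---|---|
| $(1/6,\,1/5)$ | at least a power of $n$ | 1 | 1 |
| $(1/11,\,1/6)$ | at least a power of $n$ | 2 | 1 |
| $(1/16,\,1/11)$ | at least a power of $n$ | 3 | 1 |
| $(1/21,\,1/16)$ | at least a power of $n$ | 4 | 1 |

### 3.2. Many components

Take $d=1$ and $\log p\sim\rho^{-1/4}$. The sequential threshold is $2\rho^{-9/4}$ for every $\alpha<2$. The one-stage threshold is $6\rho^{-9/4}$ for $\alpha<19/12$, and it has a larger exponent for $\alpha>19/12$. At $\alpha=11/6$, that exponent lies between $19/8$ and $5/2$.

## 4. Conclusion and Discussion

Under (2.1), the extra cost of nonparametric components in structure identification comes from the sampling scheme. A bounded number of stages removes it to first order. Apart from boundary cases, a single stage pays an integer factor below the masking transition and a power of $1/\rho$ above it.

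Inference for the slopes can be added cheaply. Append $\lceil\delta n_*\rceil$ runs drawn uniformly from $\{0,1\}^p$, on which the model is exactly linear. Given correct selection and these design points, least squares on the selected factors is exactly normal, with standard errors of order $n_*^{-1/2}$.

We have not determined the constant when $\kappa/\gamma$ is an integer, the behavior at $\alpha=2+\gamma-\kappa$, or the exact exponent in Theorem 3. The sharp constants require (2.1), which excludes $p$ polynomial in $n$, and they are proved for Gaussian errors of known variance. The designs carry large logarithmic factors in their lower order terms, and we make no claim about small samples. The upper bounds require control of the covariates and do not apply to observational data.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may depend on fixed parameters, and $\rho$ is taken small enough. Euclidean norms are written $|\cdot|$. If a cell is empty, a regression is singular, or a selected set exceeds its stated size, the procedure may return an arbitrary value for the quantity concerned.

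A variable $\zeta$ is *$v$-subgaussian* if $Ee^{\lambda\zeta}\le e^{\lambda^2v/2}$ for all $\lambda$. Integrating over a Gaussian $\lambda$ gives

$$E\exp\{\vartheta\zeta^2/(2v)\}\le(1-\vartheta)^{-1/2},\qquad0<\vartheta<1.\tag{A.1}$$

### A.1. Contrasts

**Lemma 1.** *Let $f\in\mathcal H_d$, $d\ge0$, and let $g$ be $f$ minus its projection onto the affine functions.*

(a) *The first contrast satisfies $E\Delta^2\ge\|f\|^2$. The second satisfies $E\Delta^2\ge\|g\|^2/8$.*

(b) *For $u\in\{f,g\}$ and $0<\tau\le1$, we have $\sup|u|\le C\tau^{-\kappa/2}\max(\|u\|,\tau)$.*

**Proof.** (a) The first contrast has variance $\|f\|^2$. The second is unchanged when $f$ is replaced by $g$. Put $Tg(x)=2\int_0^1g((x+y)/2)\,dy$. Almost everywhere,

$$(Tg)'(x)=2\{g((x+1)/2)-g(x/2)\},$$

so $\|(Tg)'\|\le4\|g\|$. Subtract from $Tg$ the linear function that makes its endpoint values equal. This does not increase the norm of the derivative. By Wirtinger's inequality, $Tg$ is within $(2/\pi)\|g\|$ of an affine function. Hence

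$$E\{\Delta\,g(U)\}=\|g\|^2-\langle g,Tg\rangle\ge(1-2/\pi)\|g\|^2.$$

Now use the Cauchy–Schwarz inequality and $(1-2/\pi)^2>1/8$.

(b) On an interval $I$ of length $w=\tau^\kappa$, the function $u$ is uniformly within $w^d$ of a polynomial of degree at most $\max(d,1)$. Equivalence of norms for these polynomials gives $\sup_I|u|\le C(w^{-1/2}\|u\|+w^d)$. Finally, $w^d=\tau w^{-1/2}$. ∎

**Lemma 2.** *With the notation* (2.2)*, let $W_1,\ldots,W_N$ be i.i.d. with $v=EW_1^2\ge\tau^2/L$ and $W_1^2\le L\tau^{-\kappa}v$. Then $|W_k|>2e_k$ for some $k$, except with probability at most $e^{1-L^2/4}$.*

**Proof.** Put $y=L^2W_1^2/(4v)$, so that $y\le N$. Since $4e_k^2\le4vk/L^2$,

$$\sum_{k\le N}P(|W_k|>2e_k)\ge E\,\#\{k\ge1:k<y\}\ge L^2/4-1.$$

The events are independent, and the claim follows. ∎

This failure probability permits a union bound over the $s$ nonzero components.

**Proof of Proposition 2.** Summing $4r_k$ gives (2.4), because $\sum_{k\le N}k^{-1}\le CL$ and $\kappa\le2$.

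Let $V_k=\sum_{j\notin J}\Delta_{jk}^2$. Its summands are independent and lie in $[0,16]$. Hence $Ee^{V_k/16}\le e^{V/8}$, and $V_k\le2V+16L^2$ except with probability $e^{-L^2}$.

An $r\times m$ matrix of independent fair signs with $r\ge Cm$ has smallest singular value at least $\sqrt r/2$, except with probability $2e^{-cr}$ (Vershynin (2012), Theorem 5.39). This applies to each regression.

Condition on the contrasts and the regressors, and suppose both bounds hold. The omitted terms and the noise in (2.3) are independent across queries and are together $(V_k+4)$-subgaussian. So $\hat\Delta_{jk}-\Delta_{jk}$ is $(CVL^2/r_k)$-subgaussian. It exceeds $e_k$ in absolute value with probability at most $2e^{-cL(L+\log q)}$. A union bound over $j\in Q$ and $k\le N$ finishes the proof. ∎

### A.2. Proof of Proposition 3

By (2.6), every cell has expected count at least $\rho^{-\eta}(\log p)/L$. Chernoff's inequality shows that, with high probability, all counts are within a factor $1\pm1/L$ of their means. This holds simultaneously for all factors, blocks and a constant number of passes.

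*The pilot.* Fix a block, drop its index, and write $|a|_N^2=N^{-1}\sum_ka(k)^2$. Condition on the earlier passes and put

$$D_j=a_j-\hat a_j,\qquad V=\sum_j|D_j|_N^2,\qquad W_{ij}=\sum_{l\ne j}D_l(k_{il}).$$

At most $2s$ of the $D_j$ are nonzero, so there are at most $2s+1$ distinct vectors $(W_{ij})_i$. For each $j$, the $W_{ij}$ are i.i.d. and independent of $(k_{ij})_i$. Each is a sum of independent centered terms bounded by 4, with total variance at most $V$. The inequalities of Bernstein and Bennett give

$$P(|W_{ij}|>x)\le2\min\Big[\exp\Big\{-\frac{x^2}{2V+8x/3}\Big\},\ \Big(\frac{eV}{4x}\Big)^{x/4}\Big].\tag{A.2}$$

Let $W'_{ij}=W_{ij}1\{|W_{ij}|\le x\}$ and

$$\zeta_{jk}=n_{jk}^{-1/2}\sum_{i:k_{ij}=k}(\epsilon_i+W'_{ij}-EW'_{ij}).\tag{A.3}$$

Take $x=L^2\sqrt{1+V}$. By (A.2), with high probability $W'_{ij}=W_{ij}$ for all $i,j$. Given $(k_{ij})_i$, the $\zeta_{jk}$ are independent and $(1+x^2)$-subgaussian. By (A.1) with $\vartheta=1/2$,

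$$\sum_k\zeta_{jk}^2\le4(1+x^2)(N+2\log p)$$

for all $j$, except with probability $1/p$.

Before projection, the updated vector is the sum of $a_j$, a constant vector, and $(\zeta_{jk}/\sqrt{n_{jk}})_k$. The projection ignores constant vectors, fixes $a_j$, and does not increase distances. Its value $\tilde a_j$ therefore satisfies

$$H^2:=\max_j|\tilde a_j-a_j|_N^2\le\frac{CL^4(1+V)(N+\log p)}{n_1}.$$

If a factor with $a_j\ne0$ is discarded, then some factor with $a_l=0$ is kept. In that case $|\tilde a_j|_N\le|\tilde a_l|_N\le H$, so $|a_j|_N\le2H$. Thus the new value of $V$ is at most $5sH^2$.

By (2.6) and $\alpha<2$, we have $5sH^2\le\rho^{c_0}(1+V)$ for a constant $c_0>0$. Initially $V\le s\le\rho^{-2}$. After $\lceil2/c_0\rceil+1$ passes, $V\le3\rho^{c_0}$ in every block. The pilot uses $o(n_*)$ runs.

*The test.* Condition on such a pilot. Define $\zeta_{jbk}$ as in (A.3) from the fresh runs, now with $x$ a large constant. By the second bound in (A.2), we can choose $x$ so that no truncation occurs with high probability and

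$$|EW'_{ij}|\le\{V\,P(|W_{ij}|>x)\}^{1/2}\le1/n_0.$$

The centered variable $W'_{ij}-EW'_{ij}$ is bounded by $2x$ and has variance at most $V$. Its log moment generating function at $\lambda$ is at most $\min(\lambda^2Ve^{2x|\lambda|},\,2x|\lambda|)$. Use the first bound for $|\lambda|\le\sqrt L$ and the second otherwise. The result is $o(1)\lambda^2$, uniformly in $\lambda$. Given the indices of factor $j$, the $\zeta_{jbk}$ are therefore independent and $v$-subgaussian with $v=1+o(1)$.

For $j\notin\bigcup_bJ_b$ we have

$$T_{jbk}=\sqrt{n_{jbk}}\,a_{jb}(k)+\zeta_{jbk}+\sqrt{n_{jbk}}\,(E\bar R_b-\bar R_b+EW'_{ij}).$$

As a vector indexed by $(b,k)$, the last term has norm $O_p(1)$, simultaneously for all $j$. Since $S_j$ is a 1-Lipschitz function of $(T_{jbk})$, this term changes $S_j$ by $O_p(1)$.

Suppose $f_j\equiv0$. Fix $\vartheta<1$ with $\vartheta(2+\delta)>2$. From $(|\zeta|-L/2)_+^2\le(\zeta^2-L^2/4)_+$ and (A.1),

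$$E\exp\Big\{\frac\vartheta{2v}\sum_{b,k}(|\zeta_{jbk}|-L/2)_+^2\Big\}\le(1+Ce^{-cL^2})^{B\rho^{-2}}\le2.$$

The sum exceeds $(2+\delta)\log p$ with probability $o(1/p)$. So, with high probability, no zero factor outside $\bigcup_bJ_b$ is selected. This gives $|\hat J|\le(B+1)s$.

For the at most $s$ nonzero factors, all $|\zeta_{jbk}|\le L/2$ with high probability. Also $n_{jbk}\ge(1-1/L)n_0/N_b\ge n_*/N_b$. Hence, for those outside $\bigcup_bJ_b$,

$$S_j\ge\{(1-1/L)n_0\}^{1/2}\mathcal E_j-O_p(1).$$

Because $(1+4\delta)(1-\delta)^2>1+\delta$, every factor with $\mathcal E_j\ge(1-\delta)\rho$ is selected. ∎

### A.3. Levels

**Proof of Proposition 4.** Fix a component $f$ with $\|f\|\ge\rho$ and drop $j$. Each exceptional probability below is at most $e^{-cL^2}$, so a union bound over components is valid.

Put $N_0=1$. Call the level $u_{bk}$ *matched* if

$$\frac{\|f\|^2N_{b-1}}{L^2}<f(u_{bk})^2\le\frac{\|f\|^2N_b}{L^2}.$$

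By Lemma 1(b) and $B\gamma'>\kappa$, these $B$ ranges cover all values of $f^2$ above $\|f\|^2/L^2$. Therefore

$$G=\sum_b\frac1{N_b}\sum_kf(u_{bk})^2\,1\{u_{bk}\text{ is matched}\}$$

has mean at least $(1-L^{-2})\|f\|^2$. Its summands are independent and at most $\|f\|^2/L^2$. By Chernoff's inequality we may assume $G\ge(1-\delta)\|f\|^2$.

It remains to control the centering in (2.5). Let $\tilde f_b=f\,1\{|f|\le L\sqrt{N_b}\|f\|\}$. Then $|\int\tilde f_b|\le\|f\|/(L\sqrt{N_b})$. By Bernstein's inequality we may assume

$$\Big|N_b^{-1}\sum_k\tilde f_b(u_{bk})\Big|\le\|f\|/L^2\quad\text{for all }b.$$

We may also assume that each block has a level with $|f|\le2\|f\|$. This fails in block $b$ with probability at most $4^{-N_b}$.

Suppose first that $|f(u_{bk})|>L\sqrt{N_b}\|f\|$ for some $b,k$. Comparing with a level where $|f|\le2\|f\|$ gives $\max_l|a_b(l)|\ge L\sqrt{N_b}\|f\|/3$. Hence $\mathcal E\ge L\|f\|/3-L/\sqrt{n_*}\ge\rho$.

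Otherwise every block mean is at most $\|f\|/L^2$ in absolute value. At a matched level this is $o(|f(u_{bk})|)$. So is $L\sqrt{N_b/n_*}$, because

$$\frac{L^4N_b}{N_{b-1}n_*\rho^2}\le\frac{L^4\rho^{-\gamma'}}{\log p}\to0.$$

Thus $\mathcal E^2\ge(1-o(1))G\ge(1-\delta)^2\rho^2$. ∎

**Proof of Proposition 5.** Fix $j\in Q$ and drop the index. By continuity there are numbers $y^+,y^-$ with

$$E(\Delta-y^+)_+^2=E(y^--\Delta)_+^2=(\delta/3)^2\|f\|^2.$$

We have

$$\Big|\Delta-\frac{y^++y^-}2\Big|\le\frac{(y^+-y^-)_+}2+(\Delta-y^+)_++(y^--\Delta)_+.$$

The left side has $L_2$ norm at least $\|f\|$. It follows that $y^+-y^-\ge2(1-2\delta/3)\rho$.

The variable $(\Delta-y^+)_+$ has oscillation at most $2\sup|f|$ and infimum at most $\|f\|$. By Lemma 1(b), it is bounded by $C\rho^{-\kappa/2}\|f\|$. Lemma 2 therefore supplies a $k$ with $\Delta_k>y^++2e_k$. On the event in Proposition 2,

$$\Delta_{k^+}\ge\hat\Delta_{k^+}-e_{k^+}\ge\hat\Delta_k-e_k\ge\Delta_k-2e_k>y^+.$$

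In the same way $\Delta_{k^-}<y^-$. With $B=1$ and $N_1=2$, we obtain

$$\mathcal E\ge(1-2\delta/3)\rho-L\sqrt{2/n_*}\ge(1-\delta)\rho.\qquad∎$$

### A.4. Upper bounds

It suffices to take $\delta<1/10$ and prove the bounds with $1+6\delta$ in place of $1+\delta$.

**Proof of Theorem 2(b).** By Propositions 3 and 4, screening gives a set $\hat J$ of size at most $(B+1)s$ that contains every nonzero factor.

In the same stage, run independent contrast experiments of both kinds, with $\tau=\rho$, $t=q=(B+1)s$ and $V=1$. Their cost is

$$\rho^{-o(1)}(s\rho^{-\kappa}+\rho^{-2})=o(n_*).$$

Analyze them with $J=Q=\hat J$. Declare a factor in $\hat J$ nonlinear if the second kind flags it, and linear if only the first kind flags it. Declare all other factors zero.

By Proposition 2, no factor in $\hat J$ with identically zero contrast is flagged. By Lemma 1, Lemma 2 applies to the first contrast of each nonzero component and to the second contrast of each nonlinear component. These are therefore flagged, and all types are correct with high probability. ∎

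**Proof of Theorem 2(c).** Let $\rho_1=\rho^{1-\eta}$ for a small fixed $\eta>0$. The strict inequalities on $\alpha$ persist when $\rho$ is replaced by $\rho_1$.

In the first stage, apply Propositions 3 and 4 with $\rho_1$. This uses $O(\rho_1^{-2}\log p)=o(n_*)$ runs. It gives a set $J$ of size at most $Cs$ that contains every $j$ with $\|f_j\|\ge\rho_1$. By Lemma 1(b), the first contrasts satisfy

$$\sum_{j\notin J}E\Delta_j^2\le V:=1+Cs\rho_1^{2-\kappa}.$$

Also in the first stage, run a contrast experiment of the first kind with this $V$ and with $\tau=\rho$, $t=Cs$, $q=s$. For small $\eta$ its cost is at most

$$\rho^{-o(1)}(\rho^{-2}+s\rho^{-\kappa-2\eta})=o(n_*).$$

In the second stage, screen with $B=1$ and the levels (2.7). By Propositions 3 and 5, this retains every nonzero factor using $(1+5\delta)n_*$ runs. Classify as in part (b), within the same stage. ∎

**Proof of Theorem 1(b).** Since $\mathcal F_d\subset\mathcal F_0$, take $d=0$ and $\kappa=2$. Fix $\eta>0$ with $2\eta<\min(\gamma,1-\alpha/2)$.

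We first define *peeling to accuracy $\tau\in[\rho,1]$* on a set $Q$ of at most $q$ factors, for either kind of contrast. Freeze the factors outside $Q$, and let $\tau_l=\max(\tau,\rho^{l\eta})$ for $l\ge0$. In stage $l=1,\ldots,\lceil1/\eta\rceil$, run a contrast experiment with accuracy $\tau_l$, $t=0$, $J=\emptyset$ and $V=1+16s\tau_{l-1}^2$. Then freeze the flagged factors.

Since $\Delta_j^2\le16$, the bound $V$ is valid in the first stage, and Lemma 2 applies in stage $l$ whenever $E\Delta_j^2\ge\tau_l^2/8$. By induction, every factor still unfrozen after stage $l$ has $E\Delta_j^2<\tau_l^2/8$. This validates $V$ for the next stage. With high probability, peeling thus flags every factor in $Q$ with $E\Delta_j^2\ge\tau^2/8$, and none with identically zero contrast. By (2.4), its cost is at most

$$\rho^{-2\eta-o(1)}(s+\tau^{-2})\log(2q).\tag{A.4}$$

The procedure has four phases.

1. Peel all $p$ factors with the first contrast and $\tau^2=\rho^{1+\alpha/2}$. By (A.4) this costs $o(n_*)$. At most $s$ factors are flagged, and they stay frozen. The others satisfy $\sum_jE\Delta_j^2\le s\tau^2\le1$.
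2. Run a contrast experiment of the first kind with accuracy $\rho$, $t=0$, $q=s$ and $V=1$. This costs $\rho^{-2-o(1)}=o(n_*)$.
3. Screen with $B=1$ and the levels (2.7), giving frozen factors the levels $0,0$. This costs at most $(1+5\delta)n_*$. By Propositions 3 and 5, the selected and frozen factors form a set $Q$ of size at most $3s$ that contains every nonzero factor.
4. Peel $Q$ to accuracy $\rho$ once with each kind of contrast, starting each time with all of $Q$ unfrozen. This costs at most $\rho^{-2-2\eta-o(1)}=o(n_*)$.

Classify from the flags of the last phase as in the proof of Theorem 2(b). Lemma 1(a) shows that all types are correct with high probability. ∎

These procedures use only averages, least squares, sorting, and projection onto the intersection of a box and a hyperplane. This proves the claim on computation.

**Upper bound in Theorem 3.** Add fictitious zero factors until the exponent in (2.1) is $\gamma^*=\alpha+\kappa-2+\eta/2$. Then $\alpha<2+\gamma^*-\kappa$, so Theorem 2(b) applies. It uses $\rho^{-\alpha-\kappa-\eta/2+o(1)}$ runs. ∎

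### A.5. Lower bounds

Take $\mu=0$, and let $\hat S$ be the set of factors declared nonzero. It suffices to find a prior that belongs to $\mathcal F_d$ with probability tending to one, and under which $\hat S$ is correct with probability tending to zero. Runs can be ignored, so we may take $n$ as large as each statement allows.

Write $K$ for Kullback–Leibler divergence. We use three facts. First, data processing gives

$$P(A)\le\frac{K(P,P')+\log2}{\log\{1/P'(A)\}}.\tag{A.5}$$

Second, let $z_c$ be orthogonal vectors with $\nu_c=|z_c|^2$. Let $\theta_c$ be independent symmetric bounded variables, with independent copies $\theta'_c$. The divergence of the law of $\sum_c\theta_cz_c+N(0,I)$ from $N(0,I)$ is at most

$$\log(1+\chi^2)=\sum_c\log E\cosh(\nu_c\theta_c\theta_c').\tag{A.6}$$

The third fact is the following.

**Lemma 3.** *Fix a sequential design, and let $P_0$ be the law of the data when all response means are zero. Under $P_j$, let the means be predictable variables $m_{ij}$ that always satisfy $\sum_im_{ij}^2\le2(1-\delta)\log p$. For disjoint events $A_1,\ldots,A_p$,*

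$$p^{-1}\sum_jP_j(A_j)\le p^{-\delta^3/2}.$$

**Proof.** The likelihood ratio is $\Lambda_j=\exp\sum_i(m_{ij}Y_i-m_{ij}^2/2)$. Comparison with the exponential martingale for $(1+\delta)m_{ij}$ gives $E_0\Lambda_j^{1+\delta}\le p^{\delta(1+\delta)(1-\delta)}$. By Hölder's inequality,

$$P_j(A_j)\le p^{\delta(1-\delta)}P_0(A_j)^{\delta/(1+\delta)}.$$

By concavity, the average over $j$ is at most $p^{\delta(1-\delta)-\delta/(1+\delta)}=p^{-\delta^3/(1+\delta)}$. ∎

Choose an infinitely differentiable $\phi$, compactly supported in $(0,1)$, such that

$$|\phi|\le1,\qquad\int\phi=\int x\phi=0,\qquad\|\phi\|^2\ge1-\delta/4.$$

For example, smooth the square wave $\operatorname{sign}\cos(2\pi x)$ near the multiples of $1/4$, preserving its symmetries. Where a statement has no $\delta$, take $\delta=1/2$.

Divide $[0,1]$ into $M$ equal cells, and put $\phi_c(x)=\phi(Mx-c+1)$ and $f_\theta=\sum_{c=1}^M\theta_c\phi_c$. Then $f_\theta$ is orthogonal to the affine functions, and

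$$\|f_\theta\|^2=\|\phi\|^2M^{-1}\sum_c\theta_c^2.$$

It belongs to $\mathcal H_d$ if $M^d\max_c|\theta_c|$ is below a positive constant. For each $j$, the vectors $z_{jc}=(\phi_c(x_{ij}))_{i\le n}$ are orthogonal, and $\nu_{jc}=|z_{jc}|^2$ satisfies $\sum_c\nu_{jc}\le n$.

**Proof of Proposition 1.** Let $h=\sqrt2\rho/\|\phi\|$, and let $M$ be the integer part of a small constant times $\rho^{-1/d}$. For each factor, at least $M/2$ cells have expected count at most $2n/M$.

Choose $j$ uniformly. Put independent fair signs $\theta_c=\pm h$ on these cells and zero on the others. Let $f_j=f_\theta$ be the only nonzero component. This model is in $\mathcal F_d$.

Independence of the rows gives $E\nu_{jc}^2\le2n/M+4n^2/M^2$ on the chosen cells. By (A.6) and $\log\cosh x\le x^2/2$, the divergence of the law of $(j,\text{data})$ from its law with no signal is at most

$$C\rho^4(n+n^2\rho^{1/d})=o(\log p).$$

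With no signal, the event $\hat S=\{j\}$ has probability at most $1/p$. Apply (A.5). ∎

**Proof of Theorem 1(a).** Under $P_j$, let $f_j=\rho\phi/\|\phi\|$ be the only nonzero component. For any design,

$$\sum_if_j(x_{ij})^2\le n\rho^2/\|\phi\|^2\le2(1-\delta/2)\log p.$$

Apply Lemma 3 with $\delta/2$ and $A_j=\{\hat S=\{j\}\}$. ∎

**Proof of Theorem 2(a).** Let $B=\lceil\kappa/\gamma\rceil$. We superpose $B$ layers of bumps whose heights are so different that each cell is, in effect, informative about only one layer.

*The prior.* Choose $\gamma'>\gamma$ and $\eta>0$ with $\lambda:=(B-1)\gamma'+2\eta<\kappa$. Put

$$M=\lceil\rho^{-\kappa}\rceil,\qquad v=\frac{(1+\delta/4)\rho^2}{B\|\phi\|^2}.$$

Then $nv\le2(1-\delta/2)\log p$. Draw $u$ uniformly from $[\eta,2\eta]$, and for $b=1,\ldots,B$ set

$$m_b=\rho^{u+(b-1)\gamma'},\qquad h_b^2=v/m_b.$$

Given $u$, let the $\theta_{bc}$ be independent, equal to $\pm h_b$ with probability $m_b/2$ each, and zero otherwise. Put $\theta_c=\sum_b\theta_{bc}$. Choose $j$ uniformly, and let $f_j=f_\theta$ be the only nonzero component.

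Since $\kappa d+\kappa/2=1$,

$$M^d\max_c|\theta_c|\le C\rho^{(\kappa-\lambda)/2}\to0.$$

Given $u$, the average $M^{-1}\sum_c\theta_c^2$ has mean $Bv$ and variance at most $B^3v^2/(Mm_B)=o(v^2)$. Thus $\|f_\theta\|\ge\rho$, and the model is in $\mathcal F_d$, with probability tending to one.

*The visible part.* Put $y_{bc}=\nu_{jc}h_b^2$, and split $\theta=\theta^0+\theta^1$, where

$$\theta_c^0=\sum_b\theta_{bc}1\{y_{bc}\le1/L\}.$$

We claim that the event

$$G=\Big\{\sum_c\nu_{jc}(\theta_c^1)^2\le2(1-\delta/4)\log p\Big\}$$

has probability tending to one. Condition on $j$ and the design. Because there is only one stage, they are independent of $u$ and the $\theta_{bc}$. Divide the terms of $\theta^1$ into three groups, and call $\sum_c\nu_{jc}(\cdot)^2$ the energy of a group.

- If $y_{bc}>Lnv$, then $\nu_{jc}>Lnm_b$. For each $b$ there are at most $1/(Lm_b)$ such cells. All terms in this group vanish, except with probability at most $B/L$.
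- For fixed $b,c$, the probability over $u$ that $nv/L<y_{bc}\le Lnv$ is at most $2\log L/(\eta L)$. The expected energy of this group is therefore $o(nv)$.
- For each $c$, at most one $b$ satisfies $1/L<y_{bc}\le nv/L$, since $h_{b+1}^2/h_b^2=\rho^{-\gamma'}>nv$. Given $u$, the energy of this group is a sum of independent terms bounded by $nv/L$, with mean at most $nv$. It is therefore at most $(1+o_p(1))nv$.

The triangle inequality proves the claim.

*The remaining part.* Let $P$ be the joint law of $(j,u,\theta^1,\text{data})$. Let $P'$ be the corresponding law when the responses are generated from $\theta^1$ alone. Given $j,u$ and the design, $\theta^0$ and $\theta^1$ are independent. Under the same conditioning,

$$\nu_{jc}(\theta_c^0)^2\le B^2/L,\qquad\nu_{jc}E(\theta_c^0)^2\le B\min(1/L,\,\nu_{jc}v).$$

By (A.6) and $\cosh x\le1+x^2$ for $|x|\le1$,

$$K(P,P')\le B^2nv/L=o(\log p).$$

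Let $A=G\cap\{\hat S=\{j\}\}$. Condition on the design, $u$ and all $\theta_{bc}$. Apply Lemma 3 with $\delta/4$, replacing the mean vector by zero for those $j$ for which $G$ fails. This gives $P'(A)\le p^{-c}$. By (A.5), $P(A)\to0$. Since $P(G)\to1$, the result follows. ∎

**Lower bound in Theorem 3.** We may take $\eta$ so small that $\eta<\kappa$ and $n\rho^2\to\infty$. Put

$$M=\lceil\rho^{-\kappa+\eta}\rceil,\qquad h=\rho\sqrt M/\|\phi\|.$$

Then $LM^dh\to0$.

Draw $j_1,\ldots,j_s$ independently and uniformly. Give each of $j_1,\ldots,j_{s-1}$ a component $f_\theta$ with independent $N(0,h^2)$ coefficients. Give $j_s$ the single bump $h\phi_c$, with $c$ uniform. With probability tending to one, the indices are distinct, all coefficients are at most $Lh$ in absolute value, and all $s$ components have norm at least $\rho$. The model then belongs to $\mathcal F_d$.

Let $P$ be the joint law of the indices, $c$ and the data, modified by deleting the single bump whenever $\nu_{j_sc}>Ln/M$. This changes the law by at most $1/L$ in total variation. Let $P'$ be the law in which the bump is always deleted. Under $P'$, the index $j_s$ is independent of the data. So the event $A=\{j_s\in\hat S,\ |\hat S|\le s\}$ satisfies $P'(A)\le s/p$.

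Define the $n\times n$ matrices

$$A_j=h^2\sum_{c:\ \nu_{jc}\le Ln/M}z_{jc}z_{jc}^T,\qquad\Sigma=I+\sum_{l<s}A_{j_l}.$$

By orthogonality, $0\preceq A_j\preceq\Gamma I$ with $\Gamma=Ln\rho^2/\|\phi\|^2$. Given the design, the indices and $c$, the responses are Gaussian under both laws, with a common covariance matrix that dominates $\Sigma$. Averaging over $c$ gives

$$K(P,P')\le\frac1{2M}E\operatorname{tr}(\Sigma^{-1}A_{j_s}).$$

Since $\Sigma+A_{j_s}\preceq(1+\Gamma)\Sigma$, we have $\Sigma^{-1}\preceq(1+\Gamma)(\Sigma+A_{j_s})^{-1}$. Given a one-stage design, the indices are exchangeable. Hence

$$E\operatorname{tr}\{(\Sigma+A_{j_s})^{-1}A_{j_s}\}=\frac1sE\operatorname{tr}\Big\{\Big(I+\sum_{l\le s}A_{j_l}\Big)^{-1}\sum_{l\le s}A_{j_l}\Big\}\le\frac ns.$$

Consequently

$$K(P,P')\le\frac{(1+\Gamma)n}{2Ms}\le\rho^{-\gamma+\eta+o(1)}=o(\log p).$$

As $\log(p/s)\sim\log p$, inequality (A.5) gives $P(A)\to0$. Correct classification implies $A$, which completes the proof. ∎
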